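\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Dee}{\mathcal{D}}
\newcommand{\eff}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\dist}{dist}

\title{Separations between Sampling and Optimization\\ that Survive Every Product Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Talwar (2019) constructed continuous functions that are easy to minimize and NP-hard to sample from at low temperature. Their minimizer is planted, and constraining one coordinate makes minimization NP-hard as well. We give a separation without this weakness. For our functions $f$, one can efficiently minimize $f(x)+\sum_i g_i(x_i)$ for every choice of univariate functions $g_i$, convex or not, yet sampling from $\exp(-\lambda f)$ is NP-hard at every $\lambda>0$. More generally, any open set can be made the exact set of values of $\lambda$ at which sampling is hard. We also construct Lipschitz functions for which $f+g$ is easy to minimize for every convex $g$, while sampling at polynomial $\lambda$ takes superpolynomial time under the randomized Exponential Time Hypothesis. For both kinds of perturbation, a black-box reduction from sampling to optimization needs exponentially many calls.
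\end{abstract}

\section{Introduction}
Let $f$ be a continuous function on a domain $\X\subseteq\R^d$. This paper compares two tasks.
\begin{description}
\item[Optimize($f,g$):] Given a perturbation $g$, find a minimizer of $f+g$ on $\X$.
\item[Sample($f,\lambda,\eta$):] Draw a point whose law is within statistical distance $\eta$ of the density proportional to $\exp(-\lambda f)$.
\end{description}
The case $g=0$ is plain optimization. Other choices of $g$ impose a constraint or change the prior in a Maximum A Posteriori (MAP) estimate. When $f$, $g$ and $\X$ are convex, both tasks are tractable under mild assumptions~\cite{LV}.

Without convexity the tasks come apart. Ma et al.~\cite{Ma} showed that sampling can be the easier one. Talwar~\cite{Talwar} proved the reverse separation: he gave a family in which a minimizer can be found in polynomial time, while sampling is NP-hard for $\lambda\ge 2d$. He also gave a second family in which sampling changes from easy to hard at a single value of $\lambda$.

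In Talwar's first family the minimizers are the longest cycles of a graph, and optimization is easy because one such cycle is planted. Add the constraint $x_e\le-\frac12$ for one edge $e$ of the planted cycle, and optimization decides {\sc HamCycle}. The hardness of sampling in that example is therefore still explained by a nearby hard optimization problem. This matters for reductions, because methods that sample by optimizing, such as perturb-and-MAP~\cite{PY,HJ}, call the optimizer on perturbed objectives. {\em Can sampling be NP-hard when the perturbed problems are all easy?}

We show that it can, for the class of all \emph{separable} perturbations $g(x)=\sum_i g_i(x_i)$. This class contains linear tilts, box and integrality constraints, proximal terms, and the $\ell_1$ and $\ell_0$ penalties. In Bayesian terms, it corresponds to multiplying the density by a product prior. For the functions in Theorem~\ref{thm:all}, minimizing $f+g$ reduces to $2d$ problems in one variable. Gradient descent on $f$ converges from every starting point, at a linear rate independent of $d$. Sampling is nevertheless NP-hard at every $\lambda>0$.

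The construction replaces the planted minimizer by a set of decoys. There are too few decoys to affect the Gibbs distribution. They are placed so that, for any separable objective, every hidden solution except possibly one is matched or beaten by a decoy. The one exception can be computed from the objective.

We then turn to the dependence on $\lambda$. {\em Which sets of temperatures can be the hard ones?} Our main result, Theorem~\ref{thm:main}, shows that every open set $U\subseteq(0,\infty)$ occurs, with the same guarantees for optimization. Sampling is NP-hard on $U$, and there is an efficient exact sampler everywhere else, including on the boundary of $U$. The cases $U=(0,\infty)$ and $U=(\lambda_c,\infty)$ give robust forms of Talwar's two theorems. Other choices make sampling alternate between easy and hard as the temperature falls.

Finally we consider arbitrary convex perturbations, which can couple the coordinates. We construct $1$-Lipschitz functions for which minimizing $f+g$ reduces to polynomially many convex programs. Sampling from one such family is NP-hard for $\lambda\ge 2^{d^{\eps}}$. Sampling from another requires time $d^{\Omega(\log d/\log\log d)}$ already at $\lambda=d^4$, under the randomized Exponential Time Hypothesis. We do not obtain NP-hardness at polynomial $\lambda$ for convex perturbations, and leave this open. For both classes of perturbations we prove, unconditionally and at polynomial $\lambda$, that sampling can require $2^{\Omega(d)}$ calls to an exact optimizer.

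Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:cube} proves a separation on the hypercube, and Section~\ref{sec:cont} carries it to $\R^d$. Section~\ref{sec:thresholds} proves the main theorem, and Section~\ref{sec:convex} treats convex perturbations. Section~\ref{sec:related} discusses related work. One geometric lemma is proved in the Appendix.

\section{Preliminaries}\label{sec:prelims}
We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the binary logarithm, and $\HH_d=\{-1,1\}^d$. We set $\sgn(t)=1$ for $t\ge0$ and $\sgn(t)=-1$ otherwise, and apply $\sgn$ to vectors coordinatewise.

The distribution with density proportional to $\exp(-\lambda f)$ is denoted $\Dee_f^\lambda$. An \emph{$\eta$-sampler} outputs a point whose law is within statistical distance $\eta$ of $\Dee_f^\lambda$. As in~\cite{Talwar}, our algorithms are described with real arithmetic and exact Gaussian variables. Our lower bounds use only the signs of the output. They apply to any algorithm whose sign vector is $\eta$-close in law to that of a true sample, and so they are meaningful in finite precision.

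A \emph{separable perturbation} is a function $g(x)=\sum_i g_i(x_i)$, where each $g_i:\R\to\R\cup\{+\infty\}$ is lower semicontinuous, finite somewhere, and bounded below by an affine function. A \emph{scalar problem} for $g$ asks for a minimizer and the minimum value of $p(t)+g_i(t)$, where $p$ is a given strongly convex function made of at most two quadratic pieces. The assumptions on $g_i$ ensure that the minimum is attained. Scalar problems are our only access to $g$. They have closed-form solutions for the examples listed in the introduction.

Each of our functions is built from a predicate $P$ on $n$ bits. A \emph{solution} is a string $u$ with $P(u)=1$. In the \emph{explicit} version of a family, $P$ is a 3CNF formula and is part of the description of $f$. In the \emph{black-box} version, $P$ is arbitrary and $f$ is seen only through oracles. An \emph{optimization oracle} takes $g$ and returns a minimizer and the minimum value of $f+g$. A sampler must work however the oracle breaks ties.

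The randomized Exponential Time Hypothesis (rETH, cf.~\cite{IP}) asserts that for some $s>0$, no bounded-error algorithm decides 3SAT on $n$ variables in time $O(2^{sn})$. We call a family \emph{hard to sample at $\lambda$} if the following hold for some $c>0$.
\begin{description}
\item[(H1)] For every constant $\eta<1$, the explicit version has no polynomial-time $\eta$-sampler unless $NP=RP$.
\item[(H2)] Under rETH, the explicit version has no $(1-2^{-cd})$-sampler running in time $O(2^{cd})$.
\item[(H3)] For every constant $\eta<1$, the black-box version has no $\eta$-sampler that makes $O(2^{cd})$ calls to oracles for values, gradients, and optimization under separable perturbations.
\end{description}

We will use the standard bound for unstructured search. If $P$ has one solution, chosen uniformly at random, then an algorithm that evaluates $P$ at most $T$ times satisfies
\begin{equation}\label{eq:search}
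\Pr[\text{the output is the solution}]\le (T+1)2^{-n}.
\end{equation}
To see this, fix the randomness and answer every query with $0$. The algorithm can succeed only if the solution is one of the queries or the output of this run.

\begin{lemma}\label{lem:hard}
Fix $\lambda$ and an integer $C$. Suppose that for all large $n$ and each $P$ on $n$ bits, a family contains a function $f_P$ in dimension $d=Cn$, constructible in polynomial time when $P$ is a formula, such that:
\begin{enumerate}
\item each oracle call in (H3) can be answered with one evaluation of $P$;
\item if $P$ has a solution, a fixed polynomial-time map sends the sign vector of a sample from $\Dee_{f_P}^\lambda$ to a solution with probability at least $1-2^{1-n/2}$.
\end{enumerate}
Then the family is hard to sample at $\lambda$.
\end{lemma}
\begin{proof}
If $P$ has a solution, an $\eta$-sampler produces one with probability at least $1-\eta-2^{1-n/2}$. Solutions can be checked, which gives (H1). Choose $c$ with $cC<\min(1/2,s/3)$. For $\eta=1-2^{-cd}$ and large $n$, the success probability is at least $2^{-cd-1}$. Repeating a sampler as in (H2) thus decides 3SAT in time $2^{2cd}\,\mathrm{poly}(n)=O(2^{sn})$. Finally, (H3) follows from the first assumption and~\eqref{eq:search}.
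\end{proof}

We also need efficiently decodable codes. The idea of placing assignments at codewords is taken from~\cite{Talwar}, where it is used to make optimization hard.
\begin{theorem}[see e.g.~\cite{Spielman}]\label{thm:code}
There are an integer $q\ge1$ and a rational $\alpha\in(0,1)$ with the following property. For every $n$ and $N=qn$, there are maps $\Enc:\{0,1\}^n\to\HH_N$ and $\Dec:\HH_N\to\{0,1\}^n$, computable in polynomial time, such that $\Dec(w)=u$ whenever $w$ and $\Enc(u)$ differ in fewer than $\alpha N$ positions.
\end{theorem}

\section{A Separation on the Hypercube}\label{sec:cube}
Fix an even constant $b\ge64^{1/\alpha}$. Let $N=qn$, $D=bN$ and $m=\lceil\alpha N\rceil$. Divide the coordinates of $y\in\HH_D$ into $N$ blocks of size $b$, and let $s_j(y)$ be the sum of block $j$. Call the block \emph{balanced} if $s_j(y)=0$. Define
\begin{align*}
W&=\{y\in\HH_D: \text{at least $m$ blocks of $y$ are balanced}\},\\
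S_u&=\{y\in\HH_D: \Enc(u)_j\, s_j(y)\ge0\text{ for all }j\},\qquad u\in\{0,1\}^n,\\
A_P&=W\cup\bigcup_{u:\,P(u)=1}S_u .
\end{align*}
The points of $W$ are the decoys. We read a string off a point $y$ by the map
\[
\xi(y)=\Dec\big(\sgn s_1(y),\dots,\sgn s_N(y)\big).
\]

\begin{lemma}[Decoys are rare]\label{lem:size}
We have $|W|\le4^{-N}2^D$, and $|S_u|\ge2^{-N}2^D$ for every $u$.
\end{lemma}
\begin{proof}
A uniformly random block is balanced with probability $\binom{b}{b/2}2^{-b}\le b^{-1/2}$. A union bound over sets of $m$ blocks gives $|W|/2^D\le2^Nb^{-\alpha N/2}\le4^{-N}$. The $N$ conditions defining $S_u$ are independent, and by symmetry each has probability at least $\frac12$.
\end{proof}

\begin{lemma}[Decoys dominate]\label{lem:dominate}
Let $\ell(y)=\sum_i\ell_i(y_i)$ be real-valued, and let $a$ minimize $\ell$ over $\HH_D$. If $u\ne\xi(a)$, then $\min_W\ell\le\min_{S_u}\ell$.
\end{lemma}
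\begin{proof}
Let $y\in S_u$ and $w=\Enc(u)$. Since $\xi(a)\neq u$, Theorem~\ref{thm:code} gives at least $m$ blocks $j$ with $\sgn s_j(a)\ne w_j$. For each of them,
\[
w_js_j(a)\le0\le w_js_j(y).
\]
In such a block, replace the coordinates of $y$ by those of $a$, one at a time. The block sum is always even and changes by at most $2$ per step, so it equals zero at some stage. Stop at that stage. No replacement increases $\ell$, because $a_i$ minimizes $\ell_i$. After treating all these blocks we have a point $y'\in W$ with $\ell(y')\le\ell(y)$.
\end{proof}

\begin{theorem}\label{thm:cube}
The sets $A_P\subseteq\HH_D$ have the following properties.
\begin{description}
\item[Easy Optimization:] Any $\ell(y)=\sum_i\ell_i(y_i)$ can be minimized over $A_P$ in polynomial time, with one evaluation of $P$.
\item[Sampling is hard:] If $P$ has a solution and $y$ is uniform on $A_P$, then $\xi(y)$ is a solution with probability at least $1-2^{-N}$.
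\end{description}
\end{theorem}
\begin{proof}
Compute a minimizer $a$ of $\ell$ over $\HH_D$, and evaluate $P$ at $u=\xi(a)$. By Lemma~\ref{lem:dominate}, it suffices to minimize over $W$ and, if $P(u)=1$, over $S_u$. The set $S_u$ is a product over blocks of constant size, so we minimize over it block by block. For $W$, compute for each block the cost of its best balanced setting minus the cost of its best setting. Balance the $m$ blocks where this difference is smallest, and set the other blocks optimally.

If $P$ has a solution, Lemma~\ref{lem:size} shows that $y\notin W$ with probability at least $1-2^{-N}$. In that case $y\in S_u$ for a solution $u$. The signs of the block sums can disagree with $\Enc(u)$ only at balanced blocks, and there are at most $m-1<\alpha N$ of these. Hence $\xi(y)=u$.
\end{proof}

\begin{remark}\label{rem:polytope}
The convex hull of $A_P$ is, up to an affine change of coordinates, a $0/1$ polytope with polynomial-time linear optimization. It is NP-hard to sample its vertices almost uniformly. By Lemma~\ref{lem:size}, it is also NP-hard to approximate their number within a factor $2^{cD}$, for some constant $c>0$.
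\end{remark}

\section{From the Hypercube to Euclidean Space}\label{sec:cont}
We now need a continuous function for which separable perturbations turn into separable objectives on $A_P$. Let $\kappa=9b^2$, an absolute constant, and define
\[
\psi(t)=\begin{cases}t^2/2&t\ge0,\\ \kappa t^2/2&t<0,\end{cases}
\qquad\qquad
F_P(x)=\min_{y\in A_P}\sum_{i=1}^D\psi(y_ix_i),\quad x\in\R^D.
\]
The function $F_P$ is continuous and piecewise quadratic. It satisfies $F_P(x)\ge\|x\|^2/2$, with equality when $\sgn x\in A_P$.

For a minimum of finitely many continuously differentiable functions, we take the gradient at a point to be the gradient of any function attaining the minimum there. This is the usual gradient wherever the latter exists.

\begin{lemma}\label{lem:mass}
Let $\lambda>0$ and $B=\{x\in\R^D:P(\xi(\sgn x))=0\}$. Then
\[
\int_Be^{-\lambda F_P}\le2^{-3N/2}(2\pi/\lambda)^{D/2}.
\]
If $P$ has a solution, then $\int_{\R^D}e^{-\lambda F_P}\ge2^{-N}(2\pi/\lambda)^{D/2}$.
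\end{lemma}
\begin{proof}
The point $a=\sgn x$ minimizes $y\mapsto\sum_i\psi(y_ix_i)$ over $\HH_D$. For $x\in B$, no solution equals $\xi(a)$, so by Lemma~\ref{lem:dominate} the minimum defining $F_P(x)$ is attained in $W$. Therefore
\[
\int_Be^{-\lambda F_P}\le\sum_{y\in W}\prod_{i=1}^D\int_\R e^{-\lambda\psi(y_it)}\,dt
=|W|\Big(\frac{1+\kappa^{-1/2}}2\Big)^D(2\pi/\lambda)^{D/2}.
\]
The first claim follows from Lemma~\ref{lem:size} and $(1+\frac1{3b})^{bN}\le e^{N/3}\le2^{N/2}$. If $u$ is a solution, then $F_P(x)=\|x\|^2/2$ on the orthants indexed by $S_u$. These make up at least a $2^{-N}$ fraction of all orthants, which gives the second claim.
\end{proof}

\subsection{Perturbed Optimization can be Easier than Sampling}
\begin{theorem}\label{thm:all}
The functions $F_P$ on $\R^d$, where $d=D$, have the following properties.
\begin{description}
\item[Efficiency:] Values and gradients are computable in time $\mathrm{poly}(d)$.
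\item[Easy Optimization:] For every separable perturbation $g$, a minimizer of $F_P+g$ can be found by solving $2d$ scalar problems, with $\mathrm{poly}(d)$ further time.
\item[Gradient Descent:] The only local minimizer of $F_P$ is $0$. From every point, a gradient step of size $1/\kappa$ multiplies the distance to $0$ by at most $1-1/\kappa$.
\item[Sampling is hard:] The family is hard to sample at every $\lambda>0$.
\end{description}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:cube}, applied with $\ell_i(\sigma)=\psi(\sigma x_i)$, finds a point $y$ attaining $F_P(x)$. This gives the value and the gradient.

Given $g$, solve the scalar problems $\ell_i(\sigma)=\min_t\,[\psi(\sigma t)+g_i(t)]$ for all $i$ and $\sigma=\pm1$, and let $t_{i,\sigma}$ be the minimizers. Exchanging the two minima gives
\[
\min_x\,[F_P(x)+g(x)]=\min_{y\in A_P}\sum_i\ell_i(y_i).
\]
Theorem~\ref{thm:cube} finds an optimal $y$. At the point $x$ with $x_i=t_{i,y_i}$ we have $F_P(x)+g(x)\le\sum_i\ell_i(y_i)$, so $x$ is optimal.

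Each function $\sum_i\psi(y_ix_i)$ increases strictly along rays from the origin, so their minimum does too. Its gradient is $(c_ix_i)_i$ with all $c_i\in[1,\kappa]$. A step of size $1/\kappa$ thus multiplies each coordinate by a number in $[0,1-1/\kappa]$.

Each procedure above evaluates $P$ once. If $P$ has a solution, Lemma~\ref{lem:mass} shows that $\xi(\sgn x)$ is a solution with probability at least $1-2^{-N/2}$ under $\Dee_{F_P}^\lambda$. Since $N\ge n$ and $d=bqn$, Lemma~\ref{lem:hard} applies.
\end{proof}

\begin{remark}
If the scalar problems are solved to within $\eps/d$, the same argument gives an $\eps$-minimizer of $F_P+g$.
\end{remark}
\begin{remark}
The hardness does not depend on the domain being unbounded. Restrict to any set containing the ball of radius $2\sqrt{d/\lambda}$ about the origin. The first bound in Lemma~\ref{lem:mass} still holds. The second loses at most a factor $3/4$, by Markov's inequality and the independence of the norm and the signs of a Gaussian vector. On a cube the optimization guarantee also persists, since a cube is a separable constraint.
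\end{remark}
\begin{remark}
Talwar states his separation for $\eta$ exponentially close to $1$, assuming $NP\ne RP$. A sampler that weak produces a solution only with exponentially small probability, which is why we assume rETH in (H2).
\end{remark}

\section{Arbitrary Thresholds for $\lambda$}\label{sec:thresholds}
A wide, shallow Gaussian well carries more mass than a narrow, deep one at high temperature, and less at low temperature. Competition between wells of unequal width is a known obstacle to tempering algorithms~\cite{WSH}. We use it to switch $F_P$ on and off as $\lambda$ varies.

\begin{theorem}[Main Theorem]\label{thm:main}
For every open set $U\subseteq(0,\infty)$ there is a family $\eff_U$ of continuous, piecewise quadratic functions $f:\R^d\to\R$ with the following properties.
\begin{description}
\item[Efficiency:] Values and gradients are computable in time $\mathrm{poly}(d)$.
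\item[Easy Optimization:] For every separable perturbation $g$, a minimizer of $f+g$ can be found by solving $O(d^2)$ scalar problems, with $\mathrm{poly}(d)$ further time.
\item[Gradient Descent:] The only local minimizer of $f$ is $0$. From every point, a gradient step of size $1/\kappa$ multiplies the distance to $0$ by at most $1-1/\kappa$.
\item[Sampling is easy outside $U$:] For every $\lambda\in(0,\infty)\setminus U$, one can sample exactly from $\Dee_f^\lambda$ in expected time $\mathrm{poly}(d)$. The polynomial does not depend on $\lambda$.
\item[Sampling is hard inside $U$:] The family is hard to sample at every $\lambda\in U$.
\end{description}
\end{theorem}
\begin{proof}
A member of $\eff_U$ is specified by a predicate $P$, an integer $M\ge0$, breakpoints
\[
0=\lambda_0<\lambda_1<\dots<\lambda_{J-1}<\lambda_J=\infty,
\]
and a set $H\subseteq\{1,\dots,J\}$. Its dimension is $d=D+M$. We require that $J\le d$ and that the finite breakpoints are rationals of at most $d$ bits. We also require that $H$ contains no two consecutive integers, and that $(\lambda_{j-1},\lambda_j)\subseteq U$ for each $j\in H$.

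For $x\in\R^D$, $v\in\R^M$ and $1\le j\le J$, let
\[
r_j(v)=\frac{e^{j/J}}2\|v\|^2+\frac M{2J}\sum_{i=j}^{J-1}\frac1{\lambda_i},
\qquad Q_j(x,v)=\frac{\|x\|^2}2+r_j(v).
\]
The function is
\[
f=\min_{1\le j\le J}f_j,\qquad
f_j(x,v)=\begin{cases}F_P(x)+r_j(v)&j\in H,\\ Q_j(x,v)&j\notin H.\end{cases}
\]
Note that $f_j\ge Q_j$ for every $j$.

\emph{Optimization.} Efficiency follows from Theorem~\ref{thm:all}. To minimize $f+g$, minimize each $f_j+g$ and keep the best result. Each of these problems splits into a problem in $x$ and a problem in $v$. Only two different problems in $x$ occur, and together they take $3D$ scalar problems and one evaluation of $P$. The problems in $v$ take $JM$ scalar problems. Since $e^{j/J}\in[1,\kappa]$, the argument for gradient descent in Theorem~\ref{thm:all} applies unchanged.

\emph{The weights of the wells.} Let $Z_j=\int_{\R^d}e^{-\lambda Q_j}$. Evaluating these Gaussian integrals gives
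\begin{equation}\label{eq:ratio}
\frac{Z_{j+1}}{Z_j}=\exp\Big(\frac M{2J}\Big(\frac\lambda{\lambda_j}-1\Big)\Big),\qquad 1\le j<J.
\end{equation}
In particular, $Z_j=\max_iZ_i$ whenever $\lambda_{j-1}\le\lambda\le\lambda_j$.

\emph{Sampling outside $U$.} Let $\lambda\notin U$. There is an index $j\notin H$ with $\lambda_{j-1}\le\lambda\le\lambda_j$. Indeed, if $\lambda$ lies strictly between two consecutive breakpoints, that interval is not contained in $U$. If $\lambda$ is a breakpoint, at most one of the two adjacent intervals has its index in $H$.

Choose $i$ with probability proportional to $Z_i$, and draw $z$ from the Gaussian $\Dee_{Q_i}^\lambda$. Accept $z$ with probability
\[
e^{-\lambda f(z)}\Big/\sum_{k=1}^Je^{-\lambda Q_k(z)},
\]
and otherwise repeat. This ratio is at most $1$ because $f\ge\min_kQ_k$, so the accepted point has law exactly $\Dee_f^\lambda$. Since $f\le Q_j$, each round accepts with probability at least $Z_j/\sum_kZ_k\ge1/J$.

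\emph{Sampling inside $U$.} Let $\lambda\in U$. Since $U$ is open, we can fix admissible breakpoints and a set $H$, independent of $n$, with $\lambda\in(\lambda_{j-1},\lambda_j)$ for some $j\in H$. By~\eqref{eq:ratio}, there is a $\gamma>0$, independent of $n$ and $M$, such that $Z_i\le e^{-\gamma M}Z_j$ for all $i\ne j$. Take $M=C'N$, with the integer constant $C'$ large enough that $Je^{-\gamma M}\le2^{-3N/2}$.

Suppose that $P$ has a solution. We have
\[
e^{-\lambda f_j}\le e^{-\lambda f}\le e^{-\lambda f_j}+\sum_{i\ne j}e^{-\lambda Q_i}.
\]
Integrating and applying Lemma~\ref{lem:mass} gives
\[
\int_{\R^d}e^{-\lambda f}\ge2^{-N}Z_j,\qquad
\int_{B\times\R^M}e^{-\lambda f}\le2\cdot2^{-3N/2}Z_j .
\]
So for a sample $(x,v)$, the string $\xi(\sgn x)$ is a solution with probability at least $1-2^{1-N/2}$. As $d=(b+C')qn$, Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\section{A Separation under Convex Perturbations}\label{sec:convex}
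Lemma~\ref{lem:dominate} changes coordinates one at a time, which can increase a general convex objective. We therefore need different decoys. In this section the domain is $\X=[-1,1]^d$. A \emph{convex perturbation} is a lower semicontinuous convex function $g:\X\to\R\cup\{+\infty\}$ that is finite somewhere.

Let $1\le m\le n\le d$, where $m$ is now a free parameter, and let $\bar x$ denote the first $n$ coordinates of $x$. A \emph{box program} for $g$ is the convex program
\[
\text{minimize }\ \|\bar x-z\|+g(x)\ \text{ over }x\in\X,\ z\in R,
\]
for a given closed axis-parallel box $R\subseteq[-1,1]^n$, possibly degenerate. Under the usual assumptions, for example when $g$ is Lipschitz with a given constant and can be evaluated, the ellipsoid method solves it to accuracy $\eps$ in polynomial time~\cite{GLS}.

View $P$ as a predicate on $\HH_n$. Let $\delta=1/(12n^4)$ and $\Gamma=\delta\mathbb Z\cap[-1,1]$, and define
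\begin{align*}
W'&=\{z\in[-1,1]^n:\text{at least $m$ coordinates of $z$ lie in }\Gamma\},\\
S'_u&=\{z\in[-1,1]^n:u_iz_i\ge\tfrac12\text{ for all }i\},\qquad u\in\HH_n,\\
f(x)&=\dist(\bar x,A'_P),\qquad\text{where } A'_P=W'\cup\bigcup_{u:\,P(u)=1}S'_u .
\end{align*}
The next lemma, proved in Appendix~\ref{app:flat}, says that a point of a convex set avoiding the decoys is nearly determined by $m$ of its coordinates.

\begin{lemma}\label{lem:flat}
Let $K\subseteq[-1,1]^n$ be a nonempty convex set disjoint from $W'$. There is a set $I$ of $m$ coordinates such that any $z,z'\in K$ with $|z_i-z_i'|\le\delta$ for all $i\in I$ satisfy $\|z-z'\|_\infty<\frac12$.
\end{lemma}

\begin{theorem}\label{thm:convex}
Let $T=(25n^5)^m$. The function $f$ is $1$-Lipschitz and has the following properties.
\begin{description}
\item[Optimization:] For every convex perturbation $g$ and every $\eps\ge0$, a $2\eps$-minimizer of $f+g$ can be found by solving at most $3T$ box programs to accuracy $\eps$ and evaluating $P$ at most $T$ times.
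\item[Sampling:] If $P$ has a solution and $\lambda\ge25n^6\,8^{n/m}$, then for $x\sim\Dee_f^\lambda$ the vector $\sgn\bar x$ is a solution with probability at least $1-2^{1-n}$.
\end{description}
\end{theorem}
\begin{proof}
Distance functions are $1$-Lipschitz. Let $G(z)=\min_{x\in\X}[\|\bar x-z\|+g(x)]$. This function is finite, convex and continuous, and $\min_\X(f+g)=\min_{A'_P}G$. A box program minimizes $G$ over its box.

A \emph{flat} is a box obtained from $[-1,1]^n$ by fixing $m$ coordinates to values in $\Gamma$. A \emph{cell} is obtained by confining each of $m$ coordinates to the closed interval between two consecutive points of $\Gamma$. Since $|\Gamma|\le25n^4$, there are at most $T$ flats and at most $T$ cells. The union of the flats is $W'$. The algorithm is as follows.
\begin{enumerate}
\item Solve the box program on every flat, and record the results.
\item Solve the box program on every cell. For each resulting pair $(x,z)$, evaluate $P$ at $u=\sgn z$. If $P(u)=1$, solve the box program on $S'_u$ and record that result.
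\item Output $x$ from the recorded pair with the least objective value.
\end{enumerate}
Every recorded pair has $z\in A'_P$, so its objective value is at least $f(x)+g(x)$. It suffices to show that some recorded value is within $2\eps$ of the optimum.

Let $z^\star$ minimize $G$ on $A_P'$, and let $\omega=\min_{W'}G$. If $G(z^\star)\ge\omega-\eps$, Step 1 records such a value. Otherwise $z^\star\in S'_u$ for some solution $u$. The set $K=\{z\in[-1,1]^n:G(z)<\omega\}$ is convex, contains $z^\star$, and misses $W'$. Take $I$ from Lemma~\ref{lem:flat}, and a cell on the coordinates $I$ that contains $z^\star$. The point $z$ found for this cell has $G(z)\le G(z^\star)+\eps<\omega$, so $z\in K$. The lemma gives $\|z-z^\star\|_\infty<\frac12$, and hence $\sgn z=u$. Step 2 therefore records a value of at most $G(z^\star)+\eps$.

For the second claim, suppose that $P(\sgn\bar x)=0$. Then $\bar x$ is at distance at least $\frac12$ from $S'_u$ for every solution $u$, and so
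\[
e^{-\lambda f(x)}\le e^{-\lambda/2}+\sum_{\text{flats }R}e^{-\lambda\dist(\bar x,R)}.
\]
If $R$ fixes the coordinates $i\in I$ to values $\gamma_i$, then $\dist(\bar x,R)\ge m^{-1/2}\sum_{i\in I}|x_i-\gamma_i|$. The average of the corresponding term over $\X$ is thus at most $(\sqrt m/\lambda)^m$. The average of the whole right side is at most
\[
e^{-\lambda/2}+(25n^6/\lambda)^m\le2\cdot8^{-n}.
\]
On the other hand, $f(x)=0$ when $\bar x\in S'_u$ for a solution $u$, so the average of $e^{-\lambda f}$ over $\X$ is at least $4^{-n}$. The ratio of these two bounds is $2^{1-n}$.
\end{proof}

Taking $g$ to be the indicator of a point, the same algorithm evaluates $f$. Three choices of $m$ and $n$ now give three separations.

\begin{corollary}\label{cor:convex}
Fix $\eta<1$. There are families of $1$-Lipschitz functions on $[-1,1]^d$ as follows.
\begin{description}
\item[NP-hardness:] For each $\theta\in(0,1]$, there is an efficiently computable family for which optimization under any convex perturbation takes $\mathrm{poly}(d)$ box programs, while for $\lambda\ge2^{d^\theta}$ there is no polynomial-time $\eta$-sampler unless $NP=RP$.
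\item[Polynomial $\lambda$:] There is an efficiently computable family with the same guarantee for optimization such that, under rETH, for some $c>0$ and all $\lambda\ge d^4$ no $\eta$-sampler runs in time $O(d^{\,c\log d/\log\log d})$.
\item[No black-box reduction:] There is a family for which, when $\lambda\ge d^{46}$, every $\eta$-sampler needs $\Omega(2^{d/2})$ calls to an exact optimization oracle for convex perturbations.
\end{description}
\end{corollary}
\begin{proof}
Take $d$ large throughout. For the first claim let $m=1$ and $n=\lfloor d^\theta/4\rfloor$. Then $T=25n^5$ and $25n^68^n\le2^{d^\theta}$. By Theorem~\ref{thm:convex}, a sampler finds a satisfying assignment with constant probability.

For the second, let $m=\lfloor\log d/\log\log d\rfloor$ and $n=m\lfloor\log d\rfloor$. Then $T\le(25\log^{10}d)^m\le d^{11}$ and $25n^68^{n/m}\le d^4$. Given a formula on $n_0$ variables, take the least large $d$ with $n\ge n_0$ and add dummy variables. Then $n=O(n_0)$ and $d=2^{o(n_0)}$. A sampler with the stated running time decides the formula in time $2^{O(cn_0)+o(n_0)}$, which contradicts rETH for small $c$.

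For the third, let $n=d$ and $m=\lfloor d/(12\log d)\rfloor$. Then $T\le d^{6m}\le2^{d/2}$ and $25n^68^{n/m}\le d^7\,8^{13\log d}=d^{46}$. Theorem~\ref{thm:convex} with $\eps=0$ answers each oracle call using at most $2^{d/2}$ evaluations of $P$. By~\eqref{eq:search}, a sampler making $k$ calls satisfies $(k2^{d/2}+1)2^{-d}\ge1-\eta-2^{1-d}$.
\end{proof}

\section{Related Work}\label{sec:related}
Exponential query lower bounds for non-log-concave sampling have been proved by Ge, Lee and Risteski~\cite{GLR}, Chak~\cite{Chak}, He and Zhang~\cite{HZ}, and Olivucci et al.~\cite{Olivucci}. Those bounds hold for smooth functions, whereas our functions have kinks, as do the ones in Talwar's main construction. Their oracles, however, return only local information, while ours solve global optimization problems. In the other direction, Chen and Sridharan~\cite{CS} and Chewi and Stromme~\cite{ChewiS} relate convergence of gradient flow to functional inequalities at low temperature, under regularity assumptions.

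The closest results to Theorem~\ref{thm:cube} that we know of are the following. In the ferromagnetic Ising model with arbitrary local fields, every linear tilt can be minimized by a minimum cut. Goldberg and Jerrum~\cite{GJ} showed that approximate counting in this model is equivalent to counting independent sets in bipartite graphs, which is weaker evidence of hardness than a reduction from 3SAT. Guo and Jerrum~\cite{GuoJ} proved that approximately counting the vertices of half-integral polytopes is NP-hard. Linear objectives are tractable there, but a separable objective need not be linear once coordinates take three values. Their polytopes are given by explicit inequalities, while the $0/1$ polytopes of Remark~\ref{rem:polytope} are given by an optimization algorithm.

Optimization under random separable perturbations does give coarse bounds on partition functions~\cite{BS,HJ}. Lemma~\ref{lem:mass} shows that a multiplicative error of $2^{\Omega(d)}$ cannot be avoided in polynomial time unless $NP=RP$. Some restriction on the perturbations is necessary for results like ours. On the hypercube, optimization under systems of parity constraints suffices for approximate counting~\cite{Ermon}, and hence for sampling~\cite{JVV}.

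Talwar's threshold is inherited from the hard-core model~\cite{Weitz,SS}. Sharp thresholds are also known for other spin systems, such as Ising models with a bound on the spectral width~\cite{GKK}. Those works locate the transition in a given model. Theorem~\ref{thm:main} instead shows how varied the transitions can be when optimization stays easy.

\appendix
\section{Convex Sets that Avoid the Decoys}\label{app:flat}
The proof adapts the flatness argument from integer programming~\cite{Lenstra}. It uses John's theorem~\cite{John}: a compact convex set of dimension $k$ contains a $k$-dimensional ellipsoid whose dilation by the factor $k$ about its center contains the set.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Apply John's theorem to the closure of $K$. We obtain a center $o$ and a possibly degenerate ellipsoid
\[
E=\Big\{\sum_{k=1}^nt_k\sigma_ke_k:\|t\|\le1\Big\},\qquad\sigma_1\ge\dots\ge\sigma_n\ge0,
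\]
with $e_1,\dots,e_n$ orthonormal, such that $o+\frac12E\subseteq K\subseteq o+nE$. The first inclusion holds because $K$ and its closure have the same relative interior.

Let $V$ be the span of $e_1,\dots,e_m$, and consider the $n\times m$ matrix with these columns. Choose a set $I$ of $m$ rows whose determinant is largest in absolute value. This determinant is nonzero, so a vector in $V$ can take any prescribed values on $I$. By Cramer's rule, every row is a combination of the rows in $I$ with coefficients in $[-1,1]$. Hence
\begin{equation}\label{eq:cramer}
\|v\|_\infty\le\sum_{i\in I}|v_i|\qquad\text{for all }v\in V.
\end{equation}

Choose $v\in V$ with $o_i+v_i\in\Gamma$ and $|v_i|\le\delta/2$ for all $i\in I$. By~\eqref{eq:cramer}, $\|v\|\le\sqrt n\,m\delta/2\le n^2\delta/2$. If $\sigma_m\ge n^2\delta$, then $v\in\frac12E$, and $o+v$ lies in both $K$ and $W'$. This is impossible, so $\sigma_m<n^2\delta$.

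Now let $z,z'\in K$ differ by at most $\delta$ in each coordinate of $I$. Since $z-z'\in2nE$, we can write $z-z'=w+r$ with $w\in V$ and $\|r\|\le2n\sigma_m\le2n^3\delta$. For $i\in I$ we have $|w_i|\le\delta+2n^3\delta\le3n^3\delta$. Applying~\eqref{eq:cramer} to $w$ gives
\[
\|z-z'\|_\infty\le3n^4\delta+2n^3\delta\le5n^4\delta=\tfrac5{12}<\tfrac12.\qedhere
\]
\end{proof}
\end{document}
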